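# The Number of Actuators for Robust Stabilization of Stochastic Heat Equations with Matérn Noise: A Sharp Transition at α = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many actuators are needed to stabilize a semilinear heat equation with linear multiplicative $Q$-Wiener noise when only a bound $L$ on the $L^2$-Lipschitz constant of the nonlinearity is known. The domain is a box of dimension $d\le3$ with Neumann boundary conditions, the covariance is $Q=(-\Delta_{\rm Neu}+\ell^{-2})^{-\alpha}$, and the nonlinearity may be nonlocal and random. If $\alpha\ge2$, almost-sure stabilization requires order $L^{d/2}$ actuators, whatever their shapes and whatever the causal control law. If $d/2<\alpha<2$, one actuator and a linear sampled-data feedback suffice for every $L$ and every decay rate, almost surely and in any prescribed moment of order $p<1$. For moments of order $p\ge1$, and in the absence of noise, the order is $L^{d/2}$ for all $\alpha$. The lower bound uses operator scaling to construct a seminorm in which no control can exploit the noise. The one-actuator result converts the noise into random point sources at locations chosen by the controller.

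## 1 Introduction

This paper concerns the number of actuators needed to stabilize a stochastic heat equation whose nonlinearity is not known exactly. The controlled system is

$$
\begin{aligned}
&\mathrm dX-\nu\Delta X\,\mathrm dt=\Big(F(t,X)+\sum_{i=1}^Nu_i(t)\Phi_i\Big)\mathrm dt+\sigma X\,\mathrm dW,\\
&\partial_nX|_{\partial\mathcal O}=0,\qquad X|_{t=0}=X_0 .
\end{aligned}\tag{1}
$$

Here $\mathcal O\subset\mathbb R^d$, $d\le3$, is an open box, $\nu>0$ and $\sigma\ge0$. The actuators $\Phi_i$ are arbitrary elements of $H=L^2(\mathcal O)$. The noise is understood in the Itô sense, and $W$ has the trace-class Matérn covariance

$$Q=(-\Delta_{\rm Neu}+\ell^{-2})^{-\alpha},\qquad \ell>0,\quad\alpha>d/2. \tag{2}$$

The map $F(t,\cdot)\colon H\to H$ vanishes at zero and has Lipschitz constant at most $L$. It may be nonlocal and progressively measurable.

Azmi, von der Heydt and Rodrigues [1] proved that sufficiently many indicator actuators stabilize such systems at any exponential rate. Their design uses the nonlinearity only through a bound on its size, and it calls for more actuators as this bound grows. We ask whether this growth is unavoidable for the covariance (2), which is the one in their experiments.

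Let $N_0(L)$ be the least number of actuators for which some causal control law gives $X_t\to0$ almost surely, for all such $F$. For $p>0$, let $N_p(L)$ be the least number when $\mathbb E\sup_t\|X_t\|^p<\infty$ is required as well. Our main result is that, for $L\ge1$,

$$
\begin{cases}
N_p(L)=1,&\text{if }\sigma>0,\ \alpha<2\text{ and }0\le p<1,\\[2pt]
N_p(L)\asymp L^{d/2},&\text{in all other cases.}
\end{cases}\tag{3}
$$

Theorem 2 gives the exact formulation.

Both lines of (3) depend on a resource that a deterministic controller does not have. The controller can add a large multiple of an actuator $\Phi$ to the state and remove it a moment later. In between, the noise leaves behind a term $\Phi\xi$, where $\xi$ is a Gaussian field. The controller can thus run a martingale outside the span of the actuators, at any speed, and stop it at will.

For $\alpha<2$ we design $\Phi$ so that this martingale is nearly one-dimensional, in a direction selected by the duration of the pulse. For $\alpha\ge2$ we show that no choice of actuators allows anything similar. After discounting $O(N)$ directions, every such martingale has large effective dimension and is therefore transient.

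**Related work.** Internal stabilization of parabolic equations with linear multiplicative noise was studied by Barbu [2]. The feedback of [1] is finite-dimensional and builds on the oblique projections of [3]. Hernández-Santamaría, Le Balc'h and Peralta [4] obtain rapid stabilization from a prescribed set when the noise is diagonal in the eigenbasis. For spatially dependent noise, localized drift controls give null controllability under analyticity-type assumptions [5, 6], but not in general [7]. The positive results in these works rest on mean-square or pathwise energy estimates, and they do not determine the least number of actuators. For a known autonomous deterministic linear system, that number is an eigenvalue multiplicity; see [8].

It is classical that a centered random gain can stabilize almost surely while it destabilizes in mean square. We refer to [9], to [10] for noise supplied by the controller in a fluid model, and to the control capacity of Ranade and Sahai [11]. We use this fact in (16). In our setting the controller supplies no noise, and it has to extract many random gains from the plant through one input. Generating new directions by large, fast inputs is in the spirit of Agrachev and Sarychev [12].

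Impossibility results without moment assumptions are rarer. One for a scalar system with multiplicative observation noise is in [13]. Peres, Popov and Sousi [14] prove transience of controlled random walks by finding coordinates in which each covariance has trace larger than twice its top eigenvalue. Our lower bound follows this idea, and it finds the coordinates with a regularized version of the determinant functional of operator scaling [15]. We are not aware of an earlier lower bound on the number of actuators for almost-sure stabilization under spatially nondegenerate multiplicative noise.

**Contributions.**

- For $\alpha\ge2$ and $N\le cL^{d/2}$, every causal control law is defeated by some admissible random $F$: the state grows exponentially with probability one. No moment condition is imposed on the control. For $p>0$, a deterministic autonomous $F$ defeats all controls, even if the controller knows it (Theorem 3).
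- For $\alpha<2$ and $\sigma>0$, one actuator $\mathbf 1_{\omega_+}-\mathbf 1_{\omega_-}$, supported on a set of arbitrarily small measure, gives any prescribed decay rate (Theorem 6). The actuator is designed for the given $L$, rate and $p<1$. This covers the reaction–diffusion example of [1, Sect. 5.2], where $d=2$, $\alpha=3/2$, and the feedback tested there fails with four actuators.
- The transition is located exactly in both $\alpha$ and $p$, including the endpoints $\alpha=2$ and $p=1$.

**Organization.** Section 2 fixes the setting and states the main theorem. Sections 3 and 4 treat $\alpha\ge2$ and $\alpha<2$, respectively, and can be read independently. Section 5 completes the proof of (3).

## 2 Framework and Main Result

### 2.1 Functional setting

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $H$. Operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Constants may always depend on $\mathcal O,\nu,\ell,\alpha,\sigma$.

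Let $A=-\nu\Delta_{\rm Neu}$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and the orthonormal, uniformly bounded cosine eigenfunctions $e_k$. Then

$$c\Lambda^{d/2}\le\#\{k:\lambda_k\le\Lambda\}\le C\Lambda^{d/2},\qquad\Lambda\ge1. \tag{4}$$

For $r\in\mathbb R$, let $H^r$ be the Hilbert space with norm $\|x\|_r=\|(1+A)^{r/2}x\|$. For $0<t\le1$ and $0\le\vartheta\le2$,

$$\|e^{-tA}x\|_{r+\vartheta}\le Ct^{-\vartheta/2}\|x\|_r,\qquad\|e^{-tA}x-x\|_{r-\vartheta}\le t^{\vartheta/2}\|x\|_r. \tag{5}$$

The operator $Q^{1/2}$ is an isomorphism from $H^r$ onto $H^{r+\alpha}$. Since $\alpha>d/2$, the Dirac masses $\delta_z$, $z\in\mathcal O$, form a bounded subset of $H^{-\alpha}$.

### 2.2 Probability space and noise

Let $(\beta_k)$ be independent Brownian motions on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with the usual conditions, and let $W=\sum_k\beta_kQ^{1/2}e_k$. For $x,w\in H$, put

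$$B(x)w=\sigma\,x\,Q^{1/2}w .$$

The noise term in (1) is then $\sum_kB(X)e_k\,\mathrm d\beta_k$.

**Lemma 1 (Product estimates).** *There is a constant $C_0$ with the following properties.*

*(i) For $0\le r\le\alpha$, $\Lambda\ge1$ and $x\in H$,*
$$\|(\Lambda+A)^{-r/2}B(x)\|_{\rm HS}\le C_0\|(\Lambda+A)^{-r/2}x\|.$$

*(ii) For each $w\in H$ there is $M_w\in\mathcal L(H)$ such that $\|M_w\|_{\rm op}\le C_0\|w\|$ and $B(B(x)w)=B(x)M_w$ for all $x\in H$.*

*Proof.* Even reflection identifies $H^r$ with the even part of the periodic Sobolev space on the doubled box, and it respects products. Let $j,k$ run through the frequency lattice, and put $\langle k\rangle^2=1+\nu|k|^2$ and $\rho_k=(\Lambda+\nu|k|^2)^r$.

Up to a constant, the left-hand side of (i) is bounded by the Hilbert–Schmidt norm of $w\mapsto(\Lambda+A)^{-r/2}(xw)$ on the full periodic space $H^\alpha$. In the basis of exponentials, the square of this norm is a constant multiple of

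$$\sum_j|\hat x_j|^2\sum_k\langle k-j\rangle^{-2\alpha}\rho_k^{-1}.$$

If $|k|\ge|j|/2$, then $\rho_j/\rho_k\le4^\alpha$. Otherwise $\rho_j/\rho_k\le\langle j\rangle^{2\alpha}\langle k\rangle^{-2\alpha}$ and $\langle k-j\rangle\ge\langle j\rangle/2$. The inner sum is therefore at most $2\cdot4^\alpha\rho_j^{-1}\sum_k\langle k\rangle^{-2\alpha}$, which proves (i).

For (ii), take $M_ww'=\sigma Q^{-1/2}(Q^{1/2}w\cdot Q^{1/2}w')$ and use that $H^\alpha$ is an algebra. ∎

### 2.3 Nonlinearities, controls and well-posedness

Let $\mathfrak F_L$ be the set of progressively measurable maps $F\colon[0,\infty)\times\Omega\times H\to H$ with

$$F(t,0)=0,\qquad\|F(t,x)-F(t,y)\|\le L\|x-y\|.$$

The deterministic members of this class are those of [1, Assumption (A3)], and random ones occur in the observer problem of [1, Sect. 3.4]. The class contains reaction terms $a(t,x)X+f(X)$ with $\|a\|_\infty+\operatorname{Lip}f\le L$ and $f(0)=0$.

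Let $F\in\mathfrak F_L$, and let $G$ be progressively measurable, square integrable and $H$-valued. By Lemma 1(i) with $r=0$ and [16, Thm. 4.2.4], the equation

$$\mathrm dX+AX\,\mathrm dt=(F(t,X)+G)\,\mathrm dt+\sigma X\,\mathrm dW \tag{6}$$

has a unique solution for each initial state in $L^2(\Omega,\mathcal F_{t_0};H)$. The solution has continuous paths in $H$, satisfies the variation-of-constants formula, and obeys

$$\mathbb E\sup_{[t_0,t_0+1]}\|X_t\|^2\le C_L\,\mathbb E\Big(\|X_{t_0}\|^2+\int_{t_0}^{t_0+1}\|G\|^2\,\mathrm dt\Big). \tag{7}$$

A *control* is a progressively measurable $\mathbb R^N$-valued process whose paths are almost surely locally square integrable. By stopping, (1) has a unique global solution for every control.

### 2.4 The actuator number

A *strategy* is a map $F\mapsto u[F]$ from $\mathfrak F_L$ to controls that is nonanticipating: if $F=F'$ on $[0,\tau)$ for a stopping time $\tau$, then $u[F]=u[F']$ a.e. on $[0,\tau)$. Every causal feedback with a well-posed closed loop defines a strategy. A strategy may also use the past and present of the noise and of $F$.

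**Definition.** For $p\ge0$, let $N_p(L)$ be the least $N\ge1$ for which there are $\Phi_1,\dots,\Phi_N\in H$ with the following property. For every $X_0\in H$ there is a strategy such that, for all $F\in\mathfrak F_L$,

$$\lim_{t\to\infty}\|X_t\|=0\quad\mathbb P\text{-a.s.},\qquad\text{and, if }p>0,\quad\mathbb E\sup_{t\ge0}\|X_t\|^p<\infty. \tag{8}$$

**Theorem 2 (Actuator number).** *Let $d\le3$, $\alpha>d/2$, $\sigma\ge0$ and $p\ge0$.*

*(i) If $\sigma>0$, $\alpha<2$ and $p<1$, then $N_p(L)=1$ for every $L>0$.*

*(ii) In all other cases there are $c,C>0$, independent of $L$, such that $cL^{d/2}\le N_p(L)\le CL^{d/2}$ for all $L\ge1$.*

## 3 Smooth Noise: A Lower Bound for Arbitrary Actuators

Throughout this section, $\alpha\ge2$ and $\sigma\ge0$.

**Theorem 3 (Instability).** *Let $0\le p<1$. There are $C_1,c_1>0$ such that the following holds whenever $N\ge1$ and $L\ge C_1N^{2/d}$. For any $\Phi_1,\dots,\Phi_N\in H$ there is an eigenfunction $e=e_k$ such that, for $X_0=e$:*

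*(i) (Case $p=0$.) For every strategy there is $F\in\mathfrak F_L$ of the form $F(t,x)=\epsilon_tL\|x\|e$, with $|\epsilon_t|\le1$, such that*
$$\liminf_{t\to\infty}\frac1t\log\|X_t\|\ge c_1L\qquad\mathbb P\text{-a.s.}$$

*(ii) (Case $p>0$.) For $F(x)=L\|x\|e$, no control achieves (8).*

The proof requires two lemmas.

### 3.1 A seminorm adapted to the actuators

For $\Lambda\ge1$, let $\mathcal H$ be the space $H^{-2}$ with norm $|x|_*=\Lambda\|(\Lambda+A)^{-1}x\|$ and scalar product $\langle\cdot,\cdot\rangle_*$. In this section $B(x)$ is regarded as an operator from $H$ to $\mathcal H$. For $x\in H$,

$$|x|_*\le\|x\|,\qquad|Ax|_*\le\Lambda\|x\|,\qquad\|B(x)\|_{\rm HS}\le C_0|x|_*. \tag{9}$$

The last inequality is Lemma 1(i) with $r=2$. It is the only place where $\alpha\ge2$ is used.

**Lemma 4 (Scaling).** *Let $\Lambda,m\ge1$, and let $\mathcal U\subset H$ be a subspace of dimension $N\ge1$. There is a self-adjoint operator $R$ on $\mathcal H$ with*
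$$0\le R\le I,\qquad R\,\mathcal U=\{0\},\qquad\operatorname{Tr}(I-R)\le5mN,$$
*such that $[x]:=|R^{1/2}x|_*$ and $\widetilde B(x):=R^{1/2}B(x)$ satisfy*

$$m\|\widetilde B(x)\|_{\rm op}^2-\|\widetilde B(x)\|_{\rm HS}^2\le5mC_0^2\sqrt N\,[x]\,\|x\|\qquad\text{for all }x\in H. \tag{10}$$

*Proof.* **Step 1: a minimization problem.** Let $\phi_1,\dots,\phi_N$ be an $\mathcal H$-orthonormal basis of $\mathcal U$. Let $\pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal U^\perp$, and put $T_i=\pi B(\phi_i)$. For a symmetric positive definite $N\times N$ matrix $\Gamma$, the operator $\Sigma(\Gamma)=\sum_{i,j}\Gamma_{ij}T_iT_j^*$ is nonnegative and of trace class. Fix $\delta>0$ and consider

$$\log\det(I+\Sigma(\Gamma))-4m\log\det\Gamma+\delta\operatorname{Tr}\Gamma .$$

The first term is smooth and nonnegative. The sum of the other two tends to $+\infty$ when an eigenvalue of $\Gamma$ tends to $0$ or $\infty$. Hence there is a minimizer $\Gamma$.

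Write $\Sigma=\Sigma(\Gamma)$ and $R_\delta=\pi(I+\Sigma)^{-1}\pi$. Until the end of Step 2, $[\cdot]$ and $\widetilde B$ refer to $R_\delta$. Differentiating in the directions $\Gamma$ and $cc^\top$, $c\in\mathbb R^N$, gives

$$
\begin{aligned}
\operatorname{Tr}\big((I+\Sigma)^{-1}\Sigma\big)+\delta\operatorname{Tr}\Gamma&=4mN,\\
\|\widetilde B(v)\|_{\rm HS}^2+\delta|v|_*^2&=4m\,c^\top\Gamma^{-1}c,\qquad v=\textstyle\sum_ic_i\phi_i .
\end{aligned}\tag{11}
$$

Since $\Sigma=\pi\Sigma\pi$, we have $I-R_\delta=(I-\pi)+(I+\Sigma)^{-1}\Sigma$. Thus $\operatorname{Tr}(I-R_\delta)\le5mN$.

Put $v_i=\sum_j(\Gamma^{1/2})_{ij}\phi_j$, and define $\mathbf T\colon H^{\oplus N}\to\mathcal H$ by $\mathbf T\mathbf w=\sum_i\pi B(v_i)w_i$. Then $\Sigma=\mathbf T\mathbf T^*$, so

$$\|R_\delta^{1/2}\mathbf T\|_{\rm op}\le1,\qquad\|R_\delta^{1/2}\mathbf T\|_{\rm HS}^2\le4mN .$$

The vector $v$ in (11) has coordinates $\Gamma^{-1/2}c$ in the basis $(v_i)$. Therefore $\|\widetilde B(v)\|_{\rm op}^2\le c^\top\Gamma^{-1}c$, and

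$$4m\|\widetilde B(v)\|_{\rm op}^2\le\|\widetilde B(v)\|_{\rm HS}^2+\delta|v|_*^2\qquad\text{for all }v\in\mathcal U. \tag{12}$$

**Step 2: general states.** Given $x\in H$, set $z=(I+\Sigma)^{-1}\pi x\in\mathcal U^\perp$ and $\mathbf w=\mathbf T^*z$. Then $\pi x=z+\mathbf T\mathbf w$ and $|z|_*^2+\|\mathbf w\|^2=[x]^2$. Hence $x=v+x'$, where

$$x'=z+\sum_iB(v_i)w_i,\qquad v=(I-\pi)\Big(x-\sum_iB(v_i)w_i\Big)\in\mathcal U .$$

In particular $z\in H$. By Lemma 1(ii),
$$\widetilde B(x')=R_\delta^{1/2}B(z)+R_\delta^{1/2}\mathbf T\mathbf M,$$
where $\mathbf Mw'=(M_{w_i}w')_{i\le N}$ and $\|\mathbf M\|_{\rm op}\le C_0\|\mathbf w\|$. Together with (9), this gives

$$\|\widetilde B(x')\|_{\rm op}\le2C_0[x],\qquad\|\widetilde B(x')\|_{\rm HS}\le3C_0\sqrt{mN}\,[x].$$

Since $\sum_i|v_i|_*^2=\operatorname{Tr}\Gamma$, we also have $|v|_*\le|x|_*+C_0(\operatorname{Tr}\Gamma)^{1/2}[x]$. By (11),
$$\delta|v|_*^2\le2\delta|x|_*^2+8mNC_0^2[x]^2 .$$
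Combining these bounds with (12), we obtain

$$
\begin{aligned}
m\|\widetilde B(x)\|_{\rm op}^2&\le\tfrac12\|\widetilde B(v)\|_{\rm HS}^2+\tfrac12\delta|v|_*^2+8mC_0^2[x]^2\\
&\le\|\widetilde B(x)\|_{\rm HS}^2+21mNC_0^2[x]^2+\delta|x|_*^2 .
\end{aligned}
$$

**Step 3: the limit $\delta\to0$.** Along a sequence, $R_\delta$ converges in the weak operator topology to some $R$ with $0\le R\le I$ and $R\,\mathcal U=\{0\}$. The trace bound persists by Fatou's lemma.

For fixed $x$ and $w$, the quantities $\langle R_\delta x,x\rangle_*$ and $\langle R_\delta B(x)w,B(x)w\rangle_*$ converge. So does $\sum_k\langle R_\delta B(x)e_k,B(x)e_k\rangle_*$, by dominated convergence. Hence the left-hand side of (10), formed with $R$, is at most $21mNC_0^2[x]^2$. By (9) it is also at most $mC_0^2\|x\|^2$. The geometric mean of these two bounds gives (10). ∎

### 3.2 The drift of homogeneous functionals

**Lemma 5 (Drift estimate).** *Let $q\in\mathbb R$ and $\theta_0\in(-1,0)$. Let $g$ be smooth near $[\theta_0,1]$ and satisfy*

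$$qg-\theta g'>0,\qquad q\theta g+(1-\theta^2)g'>0\qquad\text{on }[\theta_0,1]. \tag{13}$$

*There are $C_1,c_2>0$ with the following property. For $L\ge C_1N^{2/d}$ and any $N$ actuators, one can choose $\Lambda\ge1$, an operator $0\le R\le I$ on $\mathcal H$, and an eigenfunction $e=e_k$ with $R^{1/2}e\ne0$, as follows. Set*

$$Y=R^{1/2}X,\qquad\hat e=\frac{R^{1/2}e}{|R^{1/2}e|_*},\qquad\theta_\epsilon(y)=\frac{\epsilon\langle y,\hat e\rangle_*}{|y|_*},\qquad\Psi_\epsilon(y)=|y|_*^q\,g(\theta_\epsilon(y))$$

*for $\epsilon=\pm1$. Then, for every control, the Itô drift of $\Psi_\epsilon(Y_t)$ is at least $c_2L|Y_t|_*^q$ at all times at which $Y_t\ne0$, $\theta_\epsilon(Y_t)\ge\theta_0$ and $F(t,X_t)=\epsilon L\|X_t\|e$.*

*Proof.* Write $r=|y|_*$ and $\theta=\theta_\epsilon(y)\ge\theta_0$. For any unit vector $\hat e$, differentiation gives

$$D\Psi_\epsilon(y)=r^{q-1}\Big((qg-\theta g')\frac yr+\epsilon g'\hat e\Big),\qquad D^2\Psi_\epsilon(y)=r^{q-2}\big((qg-\theta g')I+\mathcal R\big),$$

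where $\mathcal R$ has rank at most two. There is $C_2$, depending only on $q,\theta_0,g$, such that $|D\Psi_\epsilon|_*\le C_2r^{q-1}$ and the trace norm of $\mathcal R$ is at most $C_2$. Moreover,

$$\langle D\Psi_\epsilon(y),\epsilon\hat e\rangle_*=r^{q-1}\big(q\theta g+(1-\theta^2)g'\big).$$

Let $\kappa>0$ be a lower bound for both expressions in (13), and put $m=\max\{1,C_2/\kappa\}$. By (4), there is $1\le\Lambda\le C(mN)^{2/d}$ such that at least $10mN$ eigenvalues satisfy $\lambda_k\le\Lambda$. Apply Lemma 4 to an $N$-dimensional space containing the actuators.

The vectors $e_k/|e_k|_*$ are orthonormal in $\mathcal H$, and $|e_k|_*\ge1/2$ when $\lambda_k\le\Lambda$. Since $\operatorname{Tr}(I-R)\le5mN$, one such $e=e_k$ satisfies $[e]^2\ge|e|_*^2/2$. In particular $[e]\ge1/3$.

Because $R^{1/2}$ annihilates the actuators, the control does not appear in the equation for $Y$:

$$\mathrm dY=R^{1/2}(F(t,X)-AX)\,\mathrm dt+\sum_k\widetilde B(X)e_k\,\mathrm d\beta_k\qquad\text{in }\mathcal H .$$

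By Itô's formula in $\mathcal H$ and by (9), the drift of $\Psi_\epsilon(Y)$ at the times in question is at least

$$r^{q-1}\Big(\frac{\kappa L}3-C_2\Lambda\Big)\|X\|+\frac\kappa2r^{q-2}\Big(\|\widetilde B(X)\|_{\rm HS}^2-m\|\widetilde B(X)\|_{\rm op}^2\Big),$$

where $r=[X]$. By (10), this is at least

$$r^{q-1}\|X\|\Big(\frac{\kappa L}3-C_2\Lambda-\frac52\kappa mC_0^2\sqrt N\Big).$$

Since $d\le3$, we have $\sqrt N\le N^{2/d}$. The bracket is therefore at least $\kappa L/6$ if $C_1$ is large. As $\|X\|\ge r$, the claim holds with $c_2=\kappa/6$. ∎

### 3.3 Proof of Theorem 3

**Proof of (i).** Take $q=-1$, $\theta_0=-1/2$ and $g(\theta)=-1/(1+\theta)$. The expressions in (13) equal $(1+\theta)^{-2}$ and $(1+\theta)^{-1}$, so Lemma 5 applies. Here
$$-\Psi_\epsilon(y)=\big(|y|_*+\epsilon\langle y,\hat e\rangle_*\big)^{-1}.$$

Fix a strategy. We construct $F$ by switching its sign at stopping times. Put $\tau_0=0$. Given $\tau_0\le\dots\le\tau_n$, let $F^n(t,x)$ equal $(-1)^iL\|x\|e$ on $[\tau_i,\tau_{i+1})$ for $i<n$, and $(-1)^nL\|x\|e$ on $[\tau_n,\infty)$. Let $X^n$ be the solution for $F^n$ and $u[F^n]$, let $Y^n=R^{1/2}X^n$, and set

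$$\tau_{n+1}=\inf\big\{t\ge\tau_n:\ (-1)^n\langle Y^n_t,\hat e\rangle_*\le-\tfrac12|Y^n_t|_*\big\}.$$

Let $\tau_\infty=\lim\tau_n$. Define $\epsilon_t=(-1)^n$ on $[\tau_n,\tau_{n+1})$ and $\epsilon_t=0$ for $t\ge\tau_\infty$. Then $F(t,x)=\epsilon_tL\|x\|e$ belongs to $\mathfrak F_L$.

The strategy is nonanticipating, so the solution $X$ for $F$ and $u[F]$ agrees with $X^n$ up to time $\tau_{n+1}$. Consequently, on $[0,\tau_\infty)$ we have $Y_t\ne0$ and

$$V_t:=|Y_t|_*+\epsilon_t\langle Y_t,\hat e\rangle_*\in\big[\tfrac12|Y_t|_*,\,2|Y_t|_*\big].$$

If $\tau_\infty<\infty$, continuity gives $\pm\langle Y,\hat e\rangle_*\le-\frac12|Y|_*$ at time $\tau_\infty$ for both signs. In that case $Y_{\tau_\infty}=0$.

Put $c_1=c_2/2$. By Lemma 5, the process $e^{c_1Lt}/V_t$ has nonpositive drift between switches. At a switch, $V$ jumps from $\frac12|Y|_*$ to $\frac32|Y|_*$, so the process jumps down. It is therefore a nonnegative supermartingale when stopped at

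$$k\wedge\tau_k\wedge\inf\{t:\ |Y_t|_*\le1/k\ \text{ or }\ \|X_t\|\ge k\}.$$

These times increase to $\tau_\infty$. The maximal inequality gives

$$\sup_{t<\tau_\infty}\frac{e^{c_1Lt}}{V_t}<\infty\qquad\mathbb P\text{-a.s.}$$

This excludes $Y_{\tau_\infty}=0$, so $\tau_\infty=\infty$ almost surely. Since $\|X_t\|\ge|Y_t|_*\ge V_t/2$, assertion (i) follows.

**Proof of (ii).** Take $q=p$, $\theta_0=-1/4$ and

$$g(\theta)=e^{p\theta/2}-e^{-p/8}e^{-M(\theta+1/4)},$$

where $M>0$ is so large that $(1+M)e^{-M/4}<p/2$. Then $g(-1/4)=0$. On $[-1/4,1]$ we have $g'\ge\frac p2e^{p\theta/2}$ and $0\le g\le e^{p\theta/2}$.

The first expression in (13) is positive for $\theta<0$, and it is at least $p/2-(1+M)e^{-M/4}$ for $\theta\ge0$. The second is positive for $\theta>0$, and it is at least $pe^{p\theta/2}(\frac{15}{32}-\frac14)$ for $\theta\le0$. So Lemma 5 applies.

The function $\Psi=\Psi_{+1}$ is positive inside the cone $\{\theta_{+1}>-1/4\}$, and it tends to zero at the boundary of the cone and at the origin. The point $Y_0=R^{1/2}e$ lies on the axis. For any control, let

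$$\rho_k=k\wedge\inf\{t:\ \Psi(Y_t)\le1/k\ \text{ or }\ \|X_t\|\ge k\}.$$

Up to time $\rho_k$, the process $Y$ stays in the cone and away from the origin. Lemma 5 gives $\mathbb E\Psi(Y_{\rho_k})\ge\Psi(Y_0)>0$.

Suppose that (8) holds. Then almost surely, for all large $k$, either $\Psi(Y_{\rho_k})=1/k$ or $\rho_k=k$. Hence $\Psi(Y_{\rho_k})\to0$. Since $\Psi(Y_{\rho_k})\le C\sup_t\|X_t\|^p$, dominated convergence gives a contradiction. ∎

## 4 Rough Noise: Stabilization by One Actuator

Throughout this section, $d/2<\alpha<2$ and $\sigma>0$. We use periodic sampled-data feedbacks

$$u(t)=\sum_{i=0}^{M-1}k_i(t-nT-ih)\,\langle X_{nT+ih},\varphi_i\rangle,\qquad nT\le t<(n+1)T, \tag{14}$$

where $Mh<T$, $k_i\in C_c^\infty(0,h)$ and $\varphi_i\in H$ are deterministic. The closed loop is well posed, because on each sampling interval it has the form (6).

**Theorem 6 (One actuator).** *Let $L,\mu,\varepsilon_0>0$ and $0<p<1$. There are disjoint finite unions of boxes $\omega_\pm\subset\mathcal O$ with $|\omega_+\cup\omega_-|\le\varepsilon_0$, a feedback (14), and a constant $C$ with the following property. For $N=1$, $\Phi_1=\mathbf 1_{\omega_+}-\mathbf 1_{\omega_-}$, every $F\in\mathfrak F_L$ and every $X_0\in L^2(\Omega,\mathcal F_0;H)$,*

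$$\mathbb E\sup_{t\ge0}\big(e^{\mu t}\|X_t\|\big)^p\le C\,\mathbb E\|X_0\|^p .$$

*In particular, $\limsup_{t\to\infty}t^{-1}\log\|X_t\|\le-\mu$ almost surely.*

We prepare the proof in two steps. Fix $s$ with $\alpha<s<\min\{2,\alpha+1\}$, and put

$$\gamma=\tfrac12\min\{2-s,\ 1+\alpha-s,\ s-\alpha\}.$$

We write $|||Z|||_r=(\mathbb E\|Z\|_r^2)^{1/2}$, and $|||a|||=(\mathbb Ea^2)^{1/2}$ for real random variables. Constants may now depend on $L$ and $s$. They do not depend on $F\in\mathfrak F_L$, on the initial time, or on the stochastic basis.

### 4.1 A perturbation estimate in a weak norm

**Lemma 7.** *There are $T\in(0,1]$ and $C$ with the following property. Let $X,X'$ solve (6) from time $t_0$ with the same $F\in\mathfrak F_L$ and with forcings $G,G'$. Put*
$$D_t=X_{t_0+t}-X'_{t_0+t},\qquad\delta=|||D_0|||_{-s}+\sup_t|||G_t-G'_t|||_{-s}.$$
*Then, for $0<t\le T$ and $r\in\{0,\alpha,s\}$,*
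$$t^{(s-r)/2}\,|||D_t-e^{-tA}D_0|||_{-r}\le Ct^\gamma\delta .$$

*Proof.* By (7), the number

$$\rho=\sup_{0<t\le T}\Big(t^{s/2}|||D_t|||_0+t^{(s-\alpha)/2}|||D_t|||_{-\alpha}\Big)$$

is finite. We estimate the three integrals in the variation-of-constants formula in the norm $|||\cdot|||_{-r}$.

By (5), the forcing contributes at most $C\delta\,t^{1-(s-r)/2}$. The nonlinearity contributes at most
$$L\rho\int_0^t\tau^{-s/2}\,\mathrm d\tau=C\rho\,t^{1-s/2}.$$
Both bounds use $s<2$.

For $r\ge\alpha$, Lemma 1(i) with exponent $\alpha$ bounds the square of the stochastic term by
$$C\rho^2\int_0^t\tau^{\alpha-s}\,\mathrm d\tau=C\rho^2t^{1+\alpha-s}.$$
For $r=0$, we use Lemma 1(i) with exponent $\alpha$ and (5) on $(0,t/2)$, and Lemma 1(i) with exponent $0$ on $(t/2,t)$. The square is then at most

$$C\rho^2\Big(t^{-\alpha}\int_0^{t/2}\tau^{\alpha-s}\,\mathrm d\tau+\int_{t/2}^t\tau^{-s}\,\mathrm d\tau\Big)\le C\rho^2t^{1-s}.$$

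This proves the asserted inequality with $\delta+\rho$ in place of $\delta$. By (5), it follows that $\rho\le C\delta+CT^\gamma(\delta+\rho)$. For small $T$ we obtain $\rho\le C\delta$. ∎

This value of $T$ will be the period of the feedback.

### 4.2 Random point sources

Fix $v\in C_c^\infty(0,1)$ with $\int v^2=1$, and put $v_\tau(t)=\tau^{-1/2}v(t/\tau)$. The input $v_\tau'$ adds a large multiple of the actuator to the state and then removes it.

**Lemma 8 (Short pulses).** *For each $\Phi\in C_c^\infty(\mathcal O)$ there is a function $\eta_\Phi(\tau)$, tending to zero as $\tau\to0$, with the following property. Let $a\in L^2(\Omega,\mathcal F_{t_0})$. Let $X$ and $X^0$ solve (6) from the same state at time $t_0$, with the same $F\in\mathfrak F_L$ and with forcings $a\,v_\tau'(t-t_0)\Phi$ and $0$. Then*

$$|||X_{t_0+\tau}-X^0_{t_0+\tau}-a\sigma\Phi\xi|||_0\le\eta_\Phi(\tau)\,|||a|||,\qquad\xi=\int_{t_0}^{t_0+\tau}v_\tau(t-t_0)\,\mathrm dW_t .$$

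*The field $\xi$ has law $\mathcal N(0,Q)$ and is independent of $\mathcal F_{t_0}$.*

*Proof.* Let $t_0=0$ and $\tau\le1$. The process $D=X-X^0-av_\tau\Phi$ starts at zero, equals $X-X^0$ at time $\tau$, and solves

$$\mathrm dD+AD\,\mathrm dt=\big(F(t,X)-F(t,X^0)-av_\tau A\Phi\big)\mathrm dt+\sigma(D+av_\tau\Phi)\,\mathrm dW .$$

The drift on the right has norm at most $L\|D\|+C_\Phi|av_\tau|$. Since $\|v_\tau\|_{L^1}\le\sqrt\tau$ and $\|v_\tau\|_{L^2}=1$, Gronwall's inequality gives $|||D_t|||_0\le C_\Phi|||a|||$ on $[0,\tau]$. Consequently $D_\tau$ differs from
$$a\sigma\int_0^\tau v_\tau(t)\,e^{-(\tau-t)A}(\Phi\,\mathrm dW_t)$$
by at most $C_\Phi\sqrt\tau\,|||a|||$. Removing the semigroup from this integral costs at most $|||a|||\sup_{t\le\tau}\|(e^{-tA}-I)B(\Phi)\|_{\rm HS}$. The supremum tends to zero by dominated convergence. ∎

The next lemma provides profiles that are negligible in $H^{-s}$, but whose product with the noise is a point source of unit variance.

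**Lemma 9 (Oscillating profiles).** *For $z\in\mathcal O$ and $\eta>0$ there is $\psi\in C_c^\infty(\mathcal O)$ such that, for $\xi\sim\mathcal N(0,Q)$,*

$$\sigma\|Q^{1/2}\psi\|=1,\qquad\|\psi\|_{-s}\le\eta,\qquad|||\sigma\psi\xi-\sigma\langle\psi,\xi\rangle\delta_z|||_{-s}\le\eta .$$

*Proof.* Fix a nonzero $\chi\in C_c^\infty(\mathbb R^d)$. For small $\rho>0$, put $\chi_\rho=\rho^{-d/2}\chi((\cdot-z)/\rho)$ and $\psi_\rho=\Delta\chi_\rho$. Then
$$\|\psi_\rho\|_{-2}\le C,\qquad\|\psi_\rho\|=c\rho^{-2},\qquad\|\psi_\rho\|_2\le C\rho^{-4}.$$
Interpolation gives $\|\psi_\rho\|_r\le C\rho^{-2-r}$ for $|r|\le2$. The inequality $\|\psi_\rho\|^2\le\|\psi_\rho\|_\alpha\|\psi_\rho\|_{-\alpha}$ then gives $\|\psi_\rho\|_{-\alpha}\ge c\rho^{\alpha-2}$. The normalized function $\psi=\psi_\rho/(\sigma\|Q^{1/2}\psi_\rho\|)$ therefore satisfies $\|\psi\|_{-s}\le C\rho^{s-\alpha}\to0$.

For $g_k=e_k-e_k(z)$ and $r\ge\alpha$, we have

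$$|||\psi\xi-\langle\psi,\xi\rangle\delta_z|||_{-r}^2=\sum_k(1+\lambda_k)^{-r}\|Q^{1/2}(g_k\psi)\|^2 .$$

For $r=\alpha$, this is bounded uniformly in $\rho$, by Lemma 1(i) and because $\delta_z\in H^{-\alpha}$. Since $s>\alpha$, the tails of the series with $r=s$ are uniformly small. It remains to show that each term tends to zero.

As $g_k(z)=0$, we have $\|g_k\psi_\rho\|\le C_k\rho^{-1}$. The identity
$$g_k\psi_\rho=\operatorname{div}(g_k\nabla\chi_\rho-\chi_\rho\nabla g_k)+\chi_\rho\Delta g_k$$
gives $\|g_k\psi_\rho\|_{-1}\le C_k$. Hence $\|g_k\psi_\rho\|_{-\alpha}\le C_k\rho^{\min\{\alpha,1\}-1}$. This is $o(\rho^{\alpha-2})$ because $\alpha<2$. ∎

We now superpose such profiles on widely separated scales.

**Proposition 10 (Selecting a point).** *Let $z_1,\dots,z_J\in\mathcal O$, $h\in(0,T]$ and $\varepsilon_0>0$. There are sets $\omega_\pm$ as in Theorem 6 and functions $b_1,\dots,b_J\in C_c^\infty(0,h)$ with the following property. If $a\in L^2(\Omega,\mathcal F_{t_0})$ and $X$ solves (6) with forcing $a\,b_j(t-t_0)(\mathbf 1_{\omega_+}-\mathbf 1_{\omega_-})$, then*

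$$|||X_{t_0+h}-e^{-hA}X_{t_0}-a\zeta\delta_{z_j}|||_{-s}\le Ch^\gamma\big(|||X_{t_0}|||_{-s}+|||a|||\big). \tag{15}$$

*Here $\zeta$ is standard normal, $\mathcal F_{t_0+h}$-measurable and independent of $\mathcal F_{t_0}$. The constant $C$ does not depend on $h$.*

*Proof.* **Construction.** Start with $\Phi^0=0$. At step $j$, make the following choices in order.

1. Choose $K_j\ge1$ with $\|\Phi^{j-1}\|\le hK_j$.
2. Take $\psi_j$ from Lemma 9 at $z_j$, with $\eta\le h$ so small that $K_j\|\psi_j\|_{-s}\|\tilde b_i\|_\infty\le h/J$ for all $i<j$. Put $\Phi^j=\Phi^{j-1}+K_j\psi_j$.
3. Choose $\tau_j<h$ with $\eta_{\Phi^j}(\tau_j)\le h$, and put $\tilde b_j=v_{\tau_j}'/K_j$.

Then $\|\tilde b_j\|_\infty\|\Phi^J-\Phi^j\|_{-s}\le h$ for all $j$.

Next, let $c_0=\max\{\|\Phi^J\|_\infty,\ \|\Phi^J\|_{L^1}/\varepsilon_0\}$, and partition $\mathcal O$ into small boxes $\mathfrak q$. In each one take a sub-box of volume $c_0^{-1}|\int_{\mathfrak q}\Phi^J|$, and assign it to $\omega_+$ or $\omega_-$ according to the sign of the integral. Then $|\omega_+\cup\omega_-|\le\varepsilon_0$.

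The function $\Phi=c_0(\mathbf 1_{\omega_+}-\mathbf 1_{\omega_-})$ is bounded by $c_0$ and has the same integral as $\Phi^J$ on every $\mathfrak q$. As the mesh is refined, it converges to $\Phi^J$ weakly in $H$, and hence strongly in $H^{-s}$. We fix a mesh for which $\|\tilde b_j\|_\infty\|\Phi-\Phi^j\|_{-s}\le2h$ for all $j$, and we put $b_j=c_0\tilde b_j$.

**Estimate.** Let $t_0=0$. The forcing of $X$ is $a\tilde b_j\Phi$. Let $X^j$ and $X^0$ have the same initial state as $X$, and forcings $a\tilde b_j\Phi^j$ and $0$. Lemma 7, applied to $X,X^j$ and then to $X^0$ and the zero solution, gives

$$|||X_h-X^j_h|||_{-s}\le Ch\,|||a|||,\qquad|||X^0_h-e^{-hA}X_0|||_{-s}\le Ch^\gamma|||X_0|||_{-s}.$$

By Lemma 8, $X^j_{\tau_j}-X^0_{\tau_j}$ equals $a\sigma(\psi_j+\Phi^{j-1}/K_j)\xi$ up to an error of at most $h|||a|||$. The field $\xi$ is independent of $a$. By the choice of $K_j$ and Lemma 1(i), the term containing $\Phi^{j-1}$ is at most $C_0h|||a|||$. With $\zeta=\sigma\langle\psi_j,\xi\rangle$, Lemma 9 now gives

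$$|||X^j_{\tau_j}-X^0_{\tau_j}-a\zeta\delta_{z_j}|||_{-s}\le Ch\,|||a||| .$$

On $[\tau_j,h]$, both forcings vanish. By (5), $\|e^{-tA}\delta_{z_j}-\delta_{z_j}\|_{-s}\le Ch^\gamma$ for $t\le h$. A further application of Lemma 7 therefore yields
$$|||X^j_h-X^0_h-a\zeta\delta_{z_j}|||_{-s}\le Ch^\gamma|||a|||.$$
Adding the three estimates at time $h$ proves (15). ∎

### 4.3 Proof of Theorem 6

Let $\zeta$ be standard normal. Taylor expansion on $\{|\kappa\zeta|\le1/2\}$ and the Gaussian tail bound give $\mathbb E|1+\kappa\zeta|^p=1-\frac12p(1-p)\kappa^2+O(\kappa^3)$. We can therefore fix $\kappa>0$ with

$$\varrho:=\mathbb E|1+\kappa\zeta|^p<1. \tag{16}$$

**Step 1: the feedback.** Let $\varepsilon>0$, to be fixed in Step 3. The Dirac masses span a dense subspace of $H^{-s}$, and the embedding $H\subset H^{-s}$ is compact. Hence there are distinct points $z_1,\dots,z_J$ such that the $H^{-s}$-orthogonal projection $P$ onto $\operatorname{span}\{\delta_{z_j}\}$ satisfies
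$$\|x-Px\|_{-s}\le\varepsilon\|x\|\qquad\text{for all }x\in H .$$
Write $Px=\sum_j\langle x,\varphi^j\rangle\delta_{z_j}$, where $\varphi^j\in H^s$ equals $1$ at $z_j$ and $0$ at the other points.

Let $M=n_0J$ with $n_0\in\mathbb N$, and let $j(0),\dots,j(M-1)$ run $n_0$ times through $1,\dots,J$. For $h\le T/(2M)$, take the actuator and the functions $b_j$ from Proposition 10. We use the feedback (14) with $k_i=\kappa b_{j(i)}$ and $\varphi_i=\varphi^{j(i)}$.

**Step 2: the active part of a period.** Assume that $\|X_0\|\le1$ almost surely. Let $\zeta_i$ be the Gaussian variable of the $i$-th sampling interval. These variables are independent of each other and of $\mathcal F_0$. Define

$$Z_0=X_0,\qquad Z_{i+1}=Z_i+\kappa\zeta_i\langle Z_i,\varphi_i\rangle\delta_{z_{j(i)}} .$$

Each step multiplies one coordinate of $PZ_i$ by $1+\kappa\zeta_i$ and changes nothing else. Thus

$$Z_M=X_0-PX_0+\sum_{j=1}^J\langle X_0,\varphi^j\rangle\,\delta_{z_j}\prod_{i:\,j(i)=j}(1+\kappa\zeta_i).$$

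By (16), $\mathbb E\|Z_M\|_{-s}^p\le\varepsilon^p+C_P\varrho^{n_0}$, where $C_P$ does not depend on $n_0$ or $h$. Fix $n_0$ so that $C_P\varrho^{n_0}\le\varepsilon^p$.

Put $E_i=X_{ih}-Z_i$. From (15) and (5), with a constant $C'$ independent of $h$,

$$|||E_{i+1}|||_{-s}\le C'|||E_i|||_{-s}+C'h^\gamma|||Z_i|||_{-\alpha},\qquad E_0=0 .$$

The numbers $|||Z_i|||_{-\alpha}$, $i\le M$, are bounded independently of $h$. We can therefore fix $h$ so small that $|||E_M|||_{-s}\le\varepsilon$. This gives

$$\mathbb E\|X_{Mh}\|_{-s}^p\le3\varepsilon^p .$$

**Step 3: contraction over a period.** The control vanishes on $[Mh,T]$, an interval of length at least $T/2$. For $\Omega'\in\mathcal F_{Mh}$, apply Lemma 7 with $r=0$ to the solutions $\mathbf 1_{\Omega'}X$ and $0$. Together with (5), this shows that

$$\mathbb E\big[\|X_T\|^2\mid\mathcal F_{Mh}\big]\le C_T^2\|X_{Mh}\|_{-s}^2,$$

where $C_T$ does not depend on $\varepsilon$. By Jensen's inequality, $\mathbb E\|X_T\|^p\le3(C_T\varepsilon)^p$. We choose $\varepsilon$ so that this is at most $\frac12e^{-p\mu T}$.

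Now let $X_0$ be general, and let $\Omega'\in\mathcal F_0$ be a subset of $\{X_0\ne0\}$ of positive probability. Under $\mathbb P(\cdot\mid\Omega')$, the process $X/\|X_0\|$ solves the same closed loop with the nonlinearity $F(t,\|X_0\|\,\cdot)/\|X_0\|$, which again belongs to $\mathfrak F_L$. On $\{X_0=0\}$ the solution vanishes. The same argument applies on every period, so

$$\mathbb E\big[\|X_{(n+1)T}\|^p\mid\mathcal F_{nT}\big]\le\tfrac12e^{-p\mu T}\|X_{nT}\|^p .$$

**Step 4: summation.** Applying (7) on the finitely many sampling intervals of a period gives
$$\mathbb E\Big[\sup_{[nT,(n+1)T]}\|X_t\|^2\ \Big|\ \mathcal F_{nT}\Big]\le C\|X_{nT}\|^2 .$$
By Jensen's inequality and Step 3,

$$\mathbb E\sup_{t\ge0}\big(e^{\mu t}\|X_t\|\big)^p\le C\sum_{n\ge0}e^{p\mu(n+1)T}\,\mathbb E\|X_{nT}\|^p\le2Ce^{p\mu T}\,\mathbb E\|X_0\|^p .\qquad∎$$

## 5 Proof of Theorem 2

Part (i) follows from Theorem 6. For $p=0$, apply that theorem with exponent $1/2$. We turn to part (ii).

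**Upper bound.** We use the energy argument of [1], with eigenfunctions as actuators. Put $q=p+2$ and $\Lambda=L+1+qC_0^2$. Let $P_\Lambda$ be the orthogonal projection onto the eigenfunctions with $\lambda_k\le\Lambda$, and apply the feedback $-\Lambda P_\Lambda X$. By (4), it uses at most $CL^{d/2}$ actuators.

Since $\langle Ax+\Lambda P_\Lambda x,x\rangle\ge\Lambda\|x\|^2$, Itô's formula bounds the drift of $\|X\|^q$ by
$$q\Big(L-\Lambda+\frac{q-1}2C_0^2\Big)\|X\|^q\le-q\|X\|^q .$$
Thus $(e^t\|X_t\|)^q$ is a nonnegative local supermartingale. By the maximal inequality, $\sup_te^t\|X_t\|$ has finite moments of every order below $q$. This gives (8).

**Lower bound for $p<1$.** Here $\alpha\ge2$ or $\sigma=0$. If $\sigma=0$, the equation does not involve $\alpha$, so we may assume $\alpha\ge2$. Theorem 3 gives $N_p(L)>(L/C_1)^{d/2}$.

**Lower bound for $p\ge1$.** Suppose that $\lambda_{N+1}\le L$. Choose a unit vector $e\in\operatorname{span}\{e_1,\dots,e_{N+1}\}$ orthogonal to all the actuators, and take $F(x)=L\|x\|e$ and $X_0=e$. For every control, $\langle X_t,e\rangle$ has drift
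$$L\|X_t\|-\langle X_t,Ae\rangle\ge0 .$$
If (8) held, this process would be dominated by an integrable random variable. It would then be a submartingale that starts at $1$ and converges to $0$ in $L^1$, which is impossible. Hence $N_p(L)\ge\#\{k:\lambda_k\le L\}\ge cL^{d/2}$. ∎

## Conclusion

For system (1) with covariance (2), the number of actuators given by the energy method has the optimal order, except when $\sigma>0$, $\alpha<2$ and $p<1$. In that range one actuator is enough. The value $2$ is the order of the Laplacian. An $H$-Lipschitz drift can compete with the diffusion in the norm of $H^{-2}$, and the outcome depends on whether the noise is bounded in that norm.

The results have several limits. The lower bounds use nonlocal nonlinearities, and for $p=0$ the nonlinearity is random and reacts to the controller. We have not determined the threshold for pointwise nonlinearities, or for almost-sure stabilization with deterministic ones only. The one-actuator feedback uses the covariance and widely separated scales, and we have not estimated its gains. Convection, nonlinear noise coefficients and general domains are not treated.
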